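# G-Invariant Representations using Coorbits: Lower Bounds for Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite group $G$ act orthogonally on a real space of dimension $d$. A coorbit embedding sorts the numbers $\langle U_gw_i,x\rangle$, $g\in G$, for each window $w_i$ and keeps the entries in prescribed positions. It is known that $2d$ generic windows separate orbits with one entry kept per window. We ask how many windows can be saved by keeping more entries. For every $d\ge 8$, $n\ge1$ and $\eta>0$ we construct a finite abelian group, depending on these parameters, with two properties. The complete sorted coorbits of five generic windows separate all orbits. Yet for $2d-16$ Gaussian windows, with probability at least $1-\eta$, no selection of $n$ entries per window separates orbits.

## 1 Introduction

Many learning problems have inputs that are only defined up to the action of a finite group $G$. One then looks for a feature map that is constant on orbits, distinguishes different orbits, and is stable. Sorting provides such maps. The input is correlated with all translates of a few windows, and each list of correlations is sorted. The complete lists are used in [3], while the *max filter* of [6] keeps only their largest entries.

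Balan and Tsoukanis [4] interpolate between these two constructions by keeping a fixed set of positions from each list. In dimension $d$, they prove that $2d$ generic windows separate orbits whichever positions are kept. This extends [6] and builds on [8]. They also show that keeping $n$ entries per list lowers the number of windows, by an amount determined by the spectra of the group elements.

It is natural to expect a much larger gain. Counting dimensions only requires $d/n$ windows. For permutations of point clouds, very few complete lists are needed [11, 12]. Of course no gain is possible when the complete lists themselves need many windows: for $G=\{\pm I\}$ they need $2d-1$ [2]. That bound, like those for point clouds in [9, 11], applies to complete lists and does not measure the loss caused by selecting entries. We know of no earlier lower bound on this loss beyond the dimension count.

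We show that selection can lose essentially everything. Given $d\ge8$, $n$ and $\eta>0$, there is a group for which five complete lists suffice, while $2d-16$ Gaussian windows with $n$ entries each fail with probability at least $1-\eta$. The positions may even be chosen after the windows are drawn, and $n$ may be any function of $d$. Thus, for generic windows and selections whose size is bounded in terms of $d$, the bound $2d$ is optimal up to an additive constant, even among groups for which five complete lists suffice.

The result has two restrictions. The group is very large, and our proof gives no bound on its order. Also, the lower bound concerns typical windows. Specially designed windows can do better (Remark 3.6).

The rest of this section fixes notation and recalls some tools. In Section 2 we study three planar rotation groups and control which group elements occupy prescribed positions of their sorted coorbits. In Section 3 we use this to construct the examples.

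### 1.1 Notation

Let $\mathscr V$ be a real inner product space of dimension $d$, on which a group $G$ of order $N$ acts by orthogonal maps $U_g$. We write $x\sim y$ when $x$ and $y$ lie in the same orbit, and $[N]=\{1,\dots,N\}$.

**Definition 1.1.** For $w,x\in\mathscr V$ and $j\in[N]$, let $\Phi_{w,j}(x)$ be the $j$-th largest entry of the coorbit $(\langle U_gw,x\rangle)_{g\in G}$, counted with multiplicity. For $\mathbf w=(w_1,\dots,w_p)\in\mathscr V^p$ and $S\subset[N]\times[p]$, put $S_i=\{j:(j,i)\in S\}$ and
$$\Phi_{\mathbf w,S}(x)=\big(\Phi_{w_i,j}(x)\big)_{(j,i)\in S}.$$
When $S=[N]\times[p]$ we write $\Phi_{\mathbf w}$. Such a map *separates orbits* if it takes equal values at $x$ and $y$ only when $x\sim y$.

A property is *generic* if it holds outside a proper algebraic subset. We regard $\mathbb C^r$ as a real space with $\langle z,z'\rangle=\operatorname{Re}\sum_l z_l\overline{z'_l}$, and we write $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

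### 1.2 Auxiliary results

Besides Brouwer's fixed point theorem, we use three known facts.

**Proposition 1.2** ([7]). *A subset of $\mathbb R^r$ defined by polynomial equations, polynomial inequalities and quantifiers over real variables is semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic subset.*

**Proposition 1.3** (Kronecker's theorem, see [10]). *A linear subspace of $\mathbb R^r$ that is orthogonal to no nonzero integer vector has dense image in $\mathbb R^r/\mathbb Z^r$.*

**Proposition 1.4** (Permanent lemma, see [1]). *Let $(\nu_{jl})$ be a real $n\times n$ matrix with nonzero permanent, and let $f\in\mathbb R^n$. There is $\sigma\in\{0,1\}^n$ such that $\sum_l\nu_{jl}\sigma_l\ne f_j$ for every $j$.*

The last statement holds because the alternating sum of $\prod_j(\sum_l\nu_{jl}\sigma_l-f_j)$ over $\{0,1\}^n$ equals the permanent up to sign.

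## 2 Sorted coorbits of three planar rotations

Let $H=\mathbb Z_L\times\mathbb Z_Q\times\mathbb Z_M$ act on $\mathbb C^3$ by
$$U_{(h,k,s)}=\operatorname{diag}\big(e(h/L),\,e(k/Q),\,e(s/M)\big).$$
The next theorem says that, for a suitable input, all selected entries of a coorbit come from essentially one value of $h$.

**Theorem 2.1.** *Let $n\ge1$, let $L\ge4$ be even, and let $Q>5n$ be prime. Suppose that $w_1,\dots,w_p\in\mathbb C^3$ have nonzero coordinates and that*
$$(w_{i,1}/w_{i',1})^L\notin\mathbb R\qquad(i\ne i').\tag{1}$$
*Then the following holds for all sufficiently large $M$. For any sets $J_1,\dots,J_p\subset[LQM]$ with $|J_i|\le n$, there are $x\in\mathbb C^3$ with $x_1\neq0$ and $h_1,\dots,h_p\in\mathbb Z_L$ such that*
$$j\in J_i,\quad \langle U_{(h,k,s)}w_i,x\rangle=\Phi_{w_i,j}(x)\quad\Longrightarrow\quad h\in\{h_i,\,h_i+L/2\}.$$

For large $M$, the coorbit near a typical level looks like a union of $2LQ$ arithmetic progressions. Varying $x_2$ slides these progressions. Lemma 2.2 will show that they slide at independent speeds. Lemma 2.3 will find shifts for which the prescribed positions are occupied by the desired progressions.

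We first describe the limiting distribution of the coorbit. For $z\in\mathbb C$ and $h\in\mathbb Z_L$ put
$$\alpha_h(z)=\operatorname{Re}\big(z\,e(h/L)\big),\qquad a(z)=\max_h\alpha_h(z).$$
Note that $\alpha_{h+L/2}=-\alpha_h$. Extend $\arccos$ by $0$ on $[1,\infty)$ and by $\pi$ on $(-\infty,-1]$. For $a(z)\le1$ define
$$F_z(\lambda)=\frac1{\pi L}\sum_{h\in\mathbb Z_L}\arccos\big(\lambda-\alpha_h(z)\big).$$
This function decreases strictly from $1$ to $0$ on $[-1-a(z),1+a(z)]$, and $F_z(-\lambda)=1-F_z(\lambda)$. For $0<\theta<1$ let $\lambda_\theta(z)$ solve $F_z(\lambda)=\theta$. It is continuous in $(\theta,z)$, and $\lambda_{1-\theta}=-\lambda_\theta$.

Along each ray from the origin, the function
$$\Theta(z)=F_z(1-a(z))=\frac1{\pi L}\sum_h\arccos\big(1-a(z)-\alpha_h(z)\big)$$
increases strictly from $0$ to $1/2$ as $a(z)$ goes from $0$ to $1$. For $0<\theta\le1/2$ define $r_\theta(\phi)>0$ by $\Theta(r_\theta(\phi)e(\phi))=\theta$. The function $r_\theta$ is continuous, has period $1/L$, and increases strictly with $\theta$. On the open set
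$$\Omega_\theta=\{\rho\, e(\phi):0\le\rho<r_\theta(\phi)\}$$
we have $0\le\lambda_\theta<1-a$, so $|\lambda_\theta-\alpha_h|<1$ for all $h$. By the implicit function theorem, $\lambda_\theta$ and
$$\xi_{\theta,h}(z)=\frac1{2\pi}\Big(1-\big(\lambda_\theta(z)-\alpha_h(z)\big)^2\Big)^{-1/2}$$
are real analytic on $\Omega_\theta$. The same formula defines $\xi_{1-\theta,h}$ there, and
$$\xi_{1-\theta,h}=\xi_{\theta,h+L/2}.\tag{2}$$
In particular $\xi_{1/2,h}$ depends only on $h$ modulo $L/2$. Accordingly, put $Z_\theta=\mathbb Z_L$ for $\theta<1/2$ and $Z_{1/2}=\mathbb Z_{L/2}$.

**Lemma 2.2.** *Let $\kappa_1,\dots,\kappa_p\in\mathbb C\setminus\{0\}$ satisfy $(\kappa_i/\kappa_{i'})^L\notin\mathbb R$ for $i\neq i'$, and let $\mathscr I\subset[p]\times(0,1/2]$ be finite. Then the functions*
$$\zeta\mapsto\xi_{\theta,h}(\kappa_i\zeta),\qquad(i,\theta)\in\mathscr I,\quad h\in Z_\theta,$$
*are linearly independent over $\mathbb C$ on every sufficiently small disc about $0$.*

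*Proof.* We will find a ray along which exactly one term of a supposed relation blows up.

Call $\phi$ a *corner* if $\min_h\alpha_h(e(\phi))$ is attained twice. The corners form the set $\frac1{2L}+\frac1L\mathbb Z$. Between two consecutive corners the minimizer $h_0$ is constant, and
$$\pi L\theta=\sum_{h\ne h_0}\arccos\big(1-r_\theta(\phi)\delta_h(\phi)\big),\qquad \delta_h(\phi)=\alpha_h(e(\phi))-\alpha_{h_0}(e(\phi))>0.\tag{3}$$

Suppose $\theta<1/2$. Then $a<1$ on $\partial\Omega_\theta$, so $r_\theta\delta_h<2$. By the implicit function theorem, $r_\theta$ is analytic between corners. It is not Lipschitz on either side of a corner $\phi_0$. Indeed, exactly one $\delta_h$ in (3) vanishes at $\phi_0$, and it vanishes to first order. Its term is therefore of order $|\phi-\phi_0|^{1/2}$, whereas all other terms would be Lipschitz.

For $\theta=1/2$, the set $\Omega_\theta=\{a<1\}$ is a regular $L$-gon. So $r_{1/2}$ is also analytic between corners.

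Let $r_{i,\theta}$ be the radial function of $\kappa_i^{-1}\Omega_\theta$. We claim that no two of these functions agree on an interval. For the same $i$ this follows from strict monotonicity in $\theta$. For $i\ne i'$, the two sets of corners are disjoint translates of $\frac1L\mathbb Z$, by the hypothesis on the $\kappa_i$. If $r_{i,\theta}=r_{i',\theta'}$ on an interval, then by analyticity they agree on an interval with one endpoint in each set of corners. At each endpoint one of the two functions is analytic, so the other is Lipschitz on that side. This forces $\theta=\theta'=1/2$. The two polygons then share a segment, so $(\kappa_i/\kappa_{i'})^L$ is real, a contradiction.

Hence there is a direction $\phi$, which is a corner for no $i$, at which the numbers $r_{i,\theta}(\phi)$, $(i,\theta)\in\mathscr I$, are distinct.

Suppose a nontrivial linear relation holds near $0$. Among the pairs $(i,\theta)$ that occur in it, take the one with smallest $r_{i,\theta}(\phi)$, and take an $h_0$ for which $\xi_{\theta,h_0}(\kappa_i\zeta)$ has a nonzero coefficient. Adding a multiple of $1/L$ to $\phi$ changes none of the radii. We may therefore assume that $h_0$ is the unique minimizer of $\alpha_h(\kappa_ie(\phi))$.

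By analyticity the relation persists for $\zeta=\rho e(\phi)$ with $\rho<r_{i,\theta}(\phi)$. As $\rho$ increases to this value, the terms from other pairs stay bounded, and $\lambda_\theta-(1-a)\to0$ at $\kappa_i\zeta$. Thus $\lambda_\theta-\alpha_{h_0}\to1$. For $h\neq h_0$, the limit of $\lambda_\theta-\alpha_h$ lies in $(-1,1)$, except when $\theta=1/2$ and $h=h_0+L/2$. In that case $h$ and $h_0$ are the same element of $Z_{1/2}$. So exactly one term of the relation is unbounded, which is impossible. ∎

The second lemma concerns the local model. Fix a finite set $Z$, an element $h^*\in Z$, and positive numbers $\xi_h$, $h\in Z$. For each $j\in[n]$ fix an integer $c_j$ and, for each $h\in Z$, a nonempty list $B_{j,h}$ of at most four real numbers. Let
$$T=\Big\{t\in\mathbb R^{Z\times\mathbb Z_Q}:\sum_kt_{h,k}=0\text{ for all }h\Big\},$$
and let $T_{\mathbb Z}$ be the lattice of its integer points. For $\mu\in\mathbb R$ and $t\in T$ define
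$$C_j(\mu,t)=\sum_{h\in Z}\sum_{k\in\mathbb Z_Q}\sum_{\beta\in B_{j,h}}\lfloor\beta+\xi_h\mu+t_{h,k}\rfloor,\qquad \mu_j(t)=\min\{\mu:C_j(\mu,t)\ge c_j\}.\tag{4}$$
We say that a term of $C_j$ *jumps* at $\mu$ if its argument is an integer there. We call $t$ *good* if, for every $j$, no term of $C_j$ with $h\ne h^*$ jumps at $\mu_j(t)$.

**Lemma 2.3.** *If $Q>5n$, the good points form a nonempty open subset of $T$ that is invariant under translation by $T_{\mathbb Z}$.*

*Proof.* Each $\mu_j$ satisfies $|\mu_j(t)-\mu_j(t')|\le\|t-t'\|_\infty/\min_h\xi_h$. It is also $T_{\mathbb Z}$-periodic, hence bounded. Openness and invariance follow, and it remains to find a good point.

Fix the coordinates $t_{h,k}$ with $h\ne h^*$ so that, within each $C_j$, terms belonging to two different such pairs $(h,k)$ never jump at the same $\mu$. This excludes only countably many hyperplanes. Let $R_j(\mu)$ be the sum of the terms of $C_j$ with $h\neq h^*$. Its jumps have size at most $4$.

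Partition $\mathbb Z_Q$ into sets $K_1,\dots,K_n$ of size $4$ and a set $K_0$, so that $|K_0|>n$. Choose real numbers $\tau_k$, $k\in K_0$, with sum zero and with
$$\tau_k-\tau_{k'}\notin\beta-\beta'+\mathbb Z\qquad(k\ne k',\ \ j\in[n],\ \ \beta,\beta'\in B_{j,h^*}).$$
For $y\in\mathbb R^n$ define $t(y)\in T$ by
$$t_{h^*,k}=y_l\quad(k\in K_l,\ l\ge1),\qquad t_{h^*,k}=\tau_k-\frac4{|K_0|}\sum_ly_l\quad(k\in K_0).$$
Pick $\beta_j\in B_{j,h^*}$. The map
$$y\mapsto\big(-\beta_j-\xi_{h^*}\mu_j(t(y))\big)_{j\in[n]}$$
is continuous and bounded, so it has a fixed point $y$ by Brouwer's theorem. Write $\mu_j=\mu_j(t(y))$.

Let $\nu_{jl}$ be the number of $\beta\in B_{j,h^*}$ for which $\beta+\xi_{h^*}\mu_j+y_l$ is an integer. The fixed point equation gives $\nu_{jj}\ge1$, so $(\nu_{jl})$ has positive permanent. By the choice of the $\tau_k$, for each $j$ at most one $k\in K_0$ has an $h^*$-term of $C_j$ that jumps at $\mu_j$. Since $|K_0|>n$, some $k_0\in K_0$ has no such term for any $j$.

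We now break the ties. Given $\sigma\in\{0,1\}^n$ and a small $\epsilon>0$, modify $t(y)$ as follows:

- add $(2\sigma_l-1)\epsilon$ to $t_{h^*,k}$ for $k\in K_l$, $l\ge1$;
- subtract $\epsilon$ from $t_{h^*,k}$ for $k\in K_0\setminus\{k_0\}$;
- adjust $t_{h^*,k_0}$ to keep the sum zero.

Call the result $t'$. For $t'$, no $h^*$-term of $C_j$ jumps at $\mu_j$. The sum of these terms at $\mu_j$ is $c_j'+4\sum_l\nu_{jl}\sigma_l$, where the integer $c'_j$ does not depend on $\sigma$.

The function $R_j$ is unchanged, and $\mu_j(t')$ is close to $\mu_j$. So $R_j$ can jump at $\mu_j(t')$ only if $\mu_j(t')=\mu_j$. This requires
$$R_j(\mu_j-0)<c_j-c_j'-4\sum_l\nu_{jl}\sigma_l\le R_j(\mu_j).$$
Since the jump of $R_j$ is at most $4$, this holds for at most one integer value of $\sum_l\nu_{jl}\sigma_l$. By Proposition 1.4, some $\sigma$ avoids these values for all $j$ at once. For this $\sigma$ the point $t'$ is good. ∎

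*Proof of Theorem 2.1.* Rescaling the windows by positive numbers, we may assume $|w_{i,3}|=1$. Suppose the conclusion fails for an infinite sequence of values of $M$, with sets $J_i$ depending on $M$. Pass to a subsequence along which each $|J_i|$ is constant. Below, "$j\in J_i$" refers to the first, second, or a later element of $J_i$, viewed as a sequence in $M$. We may assume that
$$j/(LQM)\to\theta_j\in[0,1]$$
for each of them. We will construct an $x$ that satisfies the conclusion for all large $M$ in a further subsequence.

*Step 1: the first coordinate.* Let $\mathscr I$ be the set of pairs $(i,\min(\theta_j,1-\theta_j))$ with $j\in J_i$ and $0<\theta_j<1$. Apply Lemma 2.2 with $\kappa_i=w_{i,1}$. The field $\mathbb Q(e(1/Q))$ is countable, and a nonzero real analytic function on a disc vanishes only on a null set. So we can choose a small $\zeta\ne0$ such that the points $z_i=w_{i,1}\zeta$ have the following properties:

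- $a(z_i)<1$, and $z_i\in\Omega_\theta$ for $(i,\theta)\in\mathscr I$;
- $\alpha_h(z_i)$ has a unique maximizer $h_i$;
- the numbers $w_{i,2}\,\xi_{\theta,h}(z_i)$, for $(i,\theta)\in\mathscr I$ and $h\in Z_\theta$, are linearly independent over $\mathbb Q(e(1/Q))$.

We take $x=(\overline\zeta,\ \overline{\zeta'}/M,\ 1)$, where $\zeta'\in\mathbb C$ will be chosen independently of $M$. Write $w_{i,3}=e(-\varphi_i/M)$ and $u_{i,k}=\operatorname{Re}(w_{i,2}\zeta'e(k/Q))$. Then
$$\langle U_{(h,k,s)}w_i,x\rangle=\alpha_h(z_i)+\frac{u_{i,k}}M+\cos\frac{2\pi(s-\varphi_i)}M.\tag{5}$$

*Step 2: positions near the ends.* Let $j\in J_i$ have $\theta_j=0$. Fix $\lambda$ with
$$1+\max_{h\ne h_i}\alpha_h(z_i)<\lambda<1+\alpha_{h_i}(z_i).$$
The proportion of entries (5) that exceed $\lambda$ tends to $F_{z_i}(\lambda)>0$. For large $M$ all these entries have $h=h_i$, and the $j$-th largest entry is among them. In the same way, $\theta_j=1$ forces $h=h_i+L/2$. This holds for any fixed $\zeta'$.

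*Step 3: counting near the other positions.* Let $j\in J_i$ have $0<\theta_j<1$. Put
$$\lambda^{(j)}=\lambda_{j/(LQM)}(z_i),\qquad Y_h=\frac M{2\pi}\arccos\big(\lambda^{(j)}-\alpha_h(z_i)\big),$$
so that $2Q\sum_hY_h=j$. Fix $\mu\in\mathbb R$. The entry (5) is at least $\lambda^{(j)}-\mu/M$ exactly when the distance from $s$ to $\varphi_i$ in $\mathbb R/M\mathbb Z$ is at most
$$Y=\frac M{2\pi}\arccos\Big(\lambda^{(j)}-\alpha_h(z_i)-\frac{\mu+u_{i,k}}M\Big)=Y_h+\xi_{\theta_j,h}(z_i)(\mu+u_{i,k})+o(1).$$
The expansion is valid because the argument of $\arccos$ converges to a point of $(-1,1)$. For large $M$ we have $0<Y<M/2$, and the number of such $s$ is $1+\lfloor Y+\varphi_i\rfloor+\lfloor Y-\varphi_i\rfloor$.

Pass to a subsequence along which the fractional parts $\{Y_h\pm\varphi_i\}$ converge to limits $\beta_{j,h,\pm}$, and along which the bounded integer
$$c_j=j-LQ-Q\sum_{h,\pm}\lfloor Y_h\pm\varphi_i\rfloor=Q\sum_{h,\pm}\{Y_h\pm\varphi_i\}-LQ$$
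is constant. These quantities do not involve $\zeta'$. Let $\mathscr N_j(\mu)$ be the number of entries (5) that are at least $\lambda^{(j)}-\mu/M$. Then
$$\mathscr N_j(\mu)-j=\sum_{h,k,\pm}\big\lfloor\beta_{j,h,\pm}+\xi_{\theta_j,h}(z_i)(\mu+u_{i,k})+o(1)\big\rfloor-c_j.\tag{6}$$

*Step 4: the second coordinate.* Fix $(i,\theta)\in\mathscr I$, and consider the at most $n$ positions $j\in J_i$ with $\theta_j\in\{\theta,1-\theta\}$. In (6), replace $h$ by $h+L/2$ if $\theta_j>1/2$, and group $h$ with $h+L/2$ if $\theta_j=1/2$. By (2), the sums in (6) without their $o(1)$ terms take the form (4), with
$$Z=Z_\theta,\qquad \xi_h=\xi_{\theta,h}(z_i),\qquad t_{h,k}=\xi_{\theta,h}(z_i)\,u_{i,k},$$
and with lists of length two or four. We have $t\in T$ because $\sum_ku_{i,k}=0$. Let $h^*$ be the image of $h_i$ in $Z_\theta$. The terms labelled $h^*$ then come from original indices $h\in\{h_i,h_i+L/2\}$.

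Collect these points $t$ over all $(i,\theta)\in\mathscr I$. They depend real-linearly on $\zeta'$. We claim that their image is dense in the product of the tori $T/T_{\mathbb Z}$. The entries with $k=1,\dots,Q-1$ are standard coordinates on these tori. An integer combination of them, with coefficients $m_{i,\theta,h,k}$, vanishes for every $\zeta'$ only if
$$\sum_{i,\theta,h}w_{i,2}\,\xi_{\theta,h}(z_i)\sum_{k=1}^{Q-1}m_{i,\theta,h,k}\,e(k/Q)=0.$$
By Step 1 each inner sum is zero. Since $Q$ is prime, all the coefficients are zero. Proposition 1.3 now proves the claim. By Lemma 2.3 we can fix $\zeta'$ so that $t$ is good for every $(i,\theta)\in\mathscr I$.

For each $j$ choose $\mu'<\mu_j(t)<\mu''$ so that no term of $C_j$ jumps at $\mu'$ or $\mu''$, and no term with $h\ne h^*$ jumps between them. For large $M$, the errors $o(1)$ in (6) change no floor at $\mu'$ or $\mu''$. Hence $\mathscr N_j(\mu')<j\le\mathscr N_j(\mu'')$, that is,
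$$\lambda^{(j)}-\mu''/M\le\Phi_{w_i,j}(x)<\lambda^{(j)}-\mu'/M.$$
For each $(h,k)$ with $h\notin\{h_i,h_i+L/2\}$, the count of entries is the same at the two levels, so none of those entries lies in this interval. Together with Step 2, this shows that $x$ satisfies the conclusion for large $M$, a contradiction. ∎

## 3 Selections from complete coorbits

We recall the upper bound to be compared with.

**Theorem 3.1** ([4, Theorem 3.2]). *Let $G\le O(d)$ be finite, let $p\ge2d$, and suppose that every $S_i$ is nonempty. Then $\Phi_{\mathbf w,S}$ separates orbits for generic $\mathbf w\in\mathscr V^p$.*

The 2025 revision of [4] replaces $2d$ by $2d-d_G$, where $d_G$ is the dimension of the fixed subspace. In our examples $d_G\le1$. Our main result is the following.

**Theorem 3.2.** *Let $d\ge8$, $n\ge1$ and $0<\eta<1$. Put $p_0=2d-14$ if $d$ is even and $p_0=2d-16$ if $d$ is odd. There is a finite abelian group $G\le O(d)$, depending on $d$, $n$ and $\eta$, with the following properties.*

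1. *For generic $\mathbf w\in\mathscr V^5$, the map $\Phi_{\mathbf w}$ separates orbits.*
2. *Let $p\le p_0$ and let $w_1,\dots,w_p$ be independent standard Gaussian vectors. With probability at least $1-\eta$, there is no set $S$ with $|S_i|\le n$ for all $i$ such that $\Phi_{\mathbf w,S}$ separates orbits.*

We describe the group for even $d=2b+6$. Odd dimensions are treated at the end of the proof. Choose primes $P_1,\dots,P_b$ with
$$P_l>2(2P_1\cdots P_{l-1})^3,$$
so that $P_1\ge17$. Put
$$P=P_1\cdots P_b,\qquad D=\operatorname{diag}\big(e(1/P_1),\dots,e(1/P_b)\big),\qquad L=(2P)^4.$$
Fix a prime $Q>\max\{5n,\,2(2L)^3\}$, and let $M>2(2LQ)^3$. The group $G_M=\{\pm1\}\times H$ acts faithfully on $\mathscr V=\mathbb C^3\oplus\mathbb C^b$ by
$$U_{(\varepsilon,h,k,s)}(x_1,x_2,x_3;\,v)=\big(e(h/L)x_1,\ e(k/Q)x_2,\ e(s/M)x_3;\ \varepsilon D^hv\big).$$
We will show that every $G_M$ has property 1, and that $G_M$ has property 2 when $M$ is large.

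### 3.1 Complete coorbits

The next lemma removes one rotation plane at a time. As in [12], we work with windows whose coordinates are algebraically independent.

**Lemma 3.3.** *Let a finite abelian group $\Gamma$ act orthogonally on $\mathbb C\oplus W$, preserving both summands, and write vectors as $x=(x',x'')$. Let $\overline\Gamma$ be the image of $\Gamma$ in $O(W)$ and let $A=|\overline\Gamma|$. Assume that $\Gamma$ acts on $\mathbb C$ by a character of order greater than $2A^3$. Let $p\ge4$, and assume that the $2p$ real coordinates of $w_1',\dots,w_p'$ are algebraically independent over $\mathbb Q$.*

*If $\Phi_{\mathbf w}(x)=\Phi_{\mathbf w}(y)$, then $y$ can be replaced by a point of its orbit so that $y'=x'$. After this replacement, let $K\le\overline\Gamma$ be the image of the stabilizer of $x'$. For all but at most one index $i$, and for every coset $C$ of $K$ in $\overline\Gamma$,*
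$$\big(\langle\gamma w_i'',x''\rangle\big)_{\gamma\in C}\quad\text{and}\quad\big(\langle\gamma w_i'',y''\rangle\big)_{\gamma\in C}\quad\text{agree as multisets.}\tag{7}$$
*If $K=\overline\Gamma$, then (7) holds for every $i$.*

*Proof.* First suppose that $x'=y'$ and $K=\overline\Gamma$, which includes the case $x'=y'=0$. Every coset of the stabilizer of $x'$ maps onto $\overline\Gamma$ with fibres of equal size. Hence, for real $\tau$,
$$\sum_{g\in\Gamma}\exp\big(\tau\langle U_gw_i,x\rangle\big)=c(\tau)\sum_{\gamma\in\overline\Gamma}\exp\big(\tau\langle\gamma w_i'',x''\rangle\big),$$
where $c(\tau)>0$ is the same for $x$ and $y$. Cancelling $c(\tau)$ and using the linear independence of exponentials gives (7) for every $i$.

For the remaining assertions we may assume by symmetry that $x'\neq0$. Rescale $x$ and $y$ so that one real coordinate of $x'$ equals $1$. Let $\mathbb F$ be the field generated by the real algebraic numbers and the real coordinates of $x'$ and $y'$. Its transcendence degree is at most $3$, and at most $1$ if $x'=y'$.

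Call $i$ *free* if $\operatorname{Im}w_i'/\operatorname{Re}w_i'\notin\mathbb F$. These ratios are algebraically independent. So at most three indices are not free, and at most one if $x'=y'$. For a free $i$, the functional $\langle w_i',\cdot\rangle$ is injective on $\mathbb F^2$, which contains the orbits of $x'$ and $y'$.

Fix a free $i$ and a bijection $\pi:\Gamma\to\Gamma$ with $\langle U_gw_i,x\rangle=\langle U_{\pi(g)}w_i,y\rangle$ for all $g$. Put $\Delta(g)=U_g^{-1}x'-U_{\pi(g)}^{-1}y'$. Then
$$\langle w_i',\Delta(g)\rangle=\langle U_{\pi(g)}w_i'',y''\rangle-\langle U_gw_i'',x''\rangle$$
takes at most $A^2$ values. Therefore $\Delta$ takes at most $A^2$ values.

If $\Delta(g)$ has a given nonzero value, then $U_g^{-1}x'$ lies on two circles with different centres, which leaves at most two possibilities for it. By the assumption on the character,
$$\#\{g:\Delta(g)\ne0\}<2A^2\cdot\frac{|\Gamma|}{2A^3}=\frac{|\Gamma|}A.\tag{8}$$
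In particular $\Delta(g)=0$ for some $g$, so we can arrange that $y'=x'$.

Now repeat the argument with $y'=x'$ and any free $i$. Fix a coset $C$ and a real number $\lambda$. Let $E_x$ be the set of $g\in\Gamma$ whose image lies in $C$ and which satisfy $\langle U_gw_i'',x''\rangle=\lambda$. Define $E_y$ likewise. If $\Delta(g)=0$, then $g\in E_x$ if and only if $\pi(g)\in E_y$. By (8), $|E_x|$ and $|E_y|$ differ by less than $|\Gamma|/A$. Both are multiples of $|\Gamma|/A$, so they are equal. This proves (7). ∎

**Proposition 3.4.** *For the group $G_M$ and generic $\mathbf w\in\mathscr V^5$, the map $\Phi_{\mathbf w}$ separates orbits.*

*Proof.* The set of $\mathbf w$ for which separation fails is semialgebraic. Points with algebraically independent real coordinates are dense, so by Proposition 1.2 it suffices to treat such a point.

Suppose that $(x_1,x_2,x_3;v)$ and $(y_1,y_2,y_3;v')$ have the same image. We apply Lemma 3.3 repeatedly. Each application leaves the group $K$ acting on the remaining coordinates. Elements of $K$ lift to elements that fix the coordinates already matched, so it is enough to prove that the remaining parts are $K$-equivalent.

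Apply the lemma first to the third coordinate, with $A=2LQ$, and then to the second, with $A=2L$. Each of these planes is rotated by a direct factor that acts trivially elsewhere. So $K=\overline\Gamma$ both times, and all five windows are kept. Next apply the lemma to the first coordinate, with $A=2P$. We may now assume $x_1=y_1$.

*Case $x_1\neq0$.* Here $K=\{\pm I\}$. Let $w\in\mathbb C^b$ be the last block of a window for which (7) holds. Then
$$\langle D^hw,v-v'\rangle\,\langle D^hw,v+v'\rangle=0\qquad\text{for all }h.$$
By the Chinese remainder theorem, $D^h$ runs through all matrices $\operatorname{diag}(\omega_1,\dots,\omega_b)$ with $\omega_l^{P_l}=1$. The left side is a Laurent polynomial in the $\omega_l$ with exponents between $-2$ and $2$ in each variable. Since $P_l\ge5$, it vanishes identically, and so one of its two factors does. All coordinates of $w$ are nonzero, so $v'=\pm v$.

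*Case $x_1=0$.* Here $K=\overline\Gamma$. Thus $v$ and $v'$ have the same sorted coorbits for five windows under the group $\{\pm1\}\times\mathbb Z_{P_1}\times\dots\times\mathbb Z_{P_b}$. Apply the lemma to the coordinates $l=b,b-1,\dots,1$ in turn. This is allowed because $A\le2P_1\cdots P_{l-1}$ at step $l$.

As long as the matched coordinate is zero, $K=\overline\Gamma$ and no window is lost. At the first nonzero coordinate $l$ we lose at most one window, and since $P_l$ is odd, the remaining group is $\mathbb Z_{P_1}\times\dots\times\mathbb Z_{P_{l-1}}$. From then on each plane is rotated by its own direct factor, so four windows remain at every step. Hence $v$ and $v'$ are equivalent. ∎

### 3.2 Selected entries

We now use Theorem 2.1 to reduce each window to a single measurement of real phase retrieval. The last step of the next proof is the complement property argument of [2].

**Proposition 3.5.** *Let $p\le4b-2$, and write $w_i=(w_i',w_i'')\in\mathbb C^3\oplus\mathbb C^b$. Suppose that the $w_i'$ have nonzero coordinates and satisfy (1). Then for all sufficiently large $M$, no map $\Phi_{\mathbf w,S}$ with $|S_i|\le n$ for all $i$ separates $G_M$-orbits.*

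*Proof.* Let $M$ be large enough for Theorem 2.1, and let $S$ be given. At a point $(x;0)$, the $G_M$-coorbit is the $H$-coorbit of $x$ with every entry repeated twice. Apply Theorem 2.1 to the sets $J_i=\{\lceil j/2\rceil:j\in S_i\}$, obtaining $x$ and $h_1,\dots,h_p$. Put $f_i=D^{h_i}w_i''$.

Fix $j\in S_i$ and let $\lambda=\Phi_{w_i,j}(x;0)$. The entries equal to $\lambda$ are indexed by a set $\{\pm1\}\times E$ with $E\subset H$. Since $P$ divides $L/2$, every $(h,k,s)\in E$ has $D^h=D^{h_i}$.

Now replace $(x;0)$ by $(x;v)$ with $v$ small. These entries still occupy the same set of positions. Half of them become $\lambda+|\langle f_i,v\rangle|$ and the other half become $\lambda-|\langle f_i,v\rangle|$. Therefore
$$\Phi_{w_i,j}(x;v)=\Phi_{w_i,j}(x;0)\pm|\langle f_i,v\rangle|,\tag{9}$$
with a sign that does not depend on $v$.

Split $f_1,\dots,f_p$ into two families, each with at most $2b-1$ members. Since $\mathbb C^b$ has real dimension $2b$, there are small nonzero vectors $v_1$ and $v_2$ orthogonal to the first and second family respectively. Then $|\langle f_i,v_1+v_2\rangle|=|\langle f_i,v_1-v_2\rangle|$ for every $i$. By (9),
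$$\Phi_{\mathbf w,S}(x;v_1+v_2)=\Phi_{\mathbf w,S}(x;v_1-v_2).$$
Since $x_1\ne0$, any group element that fixes $x$ has $h=0$ and acts on $\mathbb C^b$ by $\pm I$. As $v_1+v_2\neq\pm(v_1-v_2)$, the two points lie in different orbits. ∎

*Proof of Theorem 3.2.* Let $d=2b+6$, so that $p_0=4b-2$. Property 1 is Proposition 3.4.

For $p\le p_0$, let $\mathscr E_M\subset\mathscr V^p$ be the set of $\mathbf w$ for which some $\Phi_{\mathbf w,S}$ with all $|S_i|\le n$ separates $G_M$-orbits. This set is semialgebraic, hence measurable. Almost every $\mathbf w$ satisfies the hypotheses of Proposition 3.5, and so belongs to only finitely many of the sets $\mathscr E_M$. By dominated convergence, the Gaussian measure of $\mathscr E_M$ tends to zero. Choose $M$ so that it is at most $\eta$ for every $p\le p_0$, and put $G=G_M$.

For $d=2b+7$, add a real coordinate $x_0$ on which the group acts trivially. The mean of the $i$-th coorbit is $w_{i,0}x_0$. So for generic windows $x_0$ can be recovered and its contribution subtracted, which gives property 1. Property 2 follows by taking $x_0=0$, since $4b-2=2d-16$. ∎

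**Remark 3.6.** The exceptional set of windows cannot be removed for these groups. Let $d\ge14$ be even and $n\ge2L$, recalling that $L$ depends only on $d$. Take five generic windows supported on the coordinates $(x_1;v)$. Their sorted coorbits consist of $2L$ constant blocks of length $QM$. One entry per block determines the orbit of $(x_1;v)$, by the proof of Proposition 3.4. Add four generic max filters in each of the planes $x_2$ and $x_3$, using Theorem 3.1. These $13\le p_0$ windows separate orbits with at most $n$ entries each.

**Remark 3.7.** Theorem 3.6 of [4] gives the sufficient number of windows $p_n=2d-\gamma$ for $n\ge2$. Here $\gamma$ is the $(n-1)$-th smallest of the numbers $\min_\lambda\operatorname{rank}(U_g-\lambda I)$, where $g\ne1$ and $\lambda$ runs over the real eigenvalues of $U_g$. For $G_M$ with $d$ even and $M\ge n$, all these ranks are at least $2$, and the $M-1$ nontrivial elements of $\mathbb Z_M$ give rank $2$. Thus $p_n=2d-2$. By Theorem 3.2 at least $2d-13$ generic windows are necessary, so for these groups the bound of [4] is within $11$ of the truth.

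**Remark 3.8.** The other way to shorten a coorbit embedding is a linear projection [4, Remark 3.17]. By [5, Theorems 1.4 and 1.6], if $\Phi_{\mathbf w}$ separates orbits, then $\ell\circ\Phi_{\mathbf w}$ is a bi-Lipschitz embedding of the orbit space for a generic linear map $\ell$ into $\mathbb R^{2d-d_G}$. For our groups, five generic windows therefore give a stable embedding of dimension at most $2d$. When $d\ge10$, Theorem 3.2 shows that $\ell$ cannot be taken sparse. With probability at least $1-\eta$, every function of $\Phi_{\mathbf w}$ that separates orbits must read more than $n$ entries of one of the five lists. Here $n$ can be arbitrarily large while $d$ stays fixed.
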